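# Sufficient Statistics of Half the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Darmois–Koopman–Pitman theorem says that, under regularity conditions, only exponential families allow $n$ observations to be summarized without loss by fewer than $n$ numbers. We ask what happens when a summary is charged for its intrinsic dimension instead of its number of coordinates, as in the ID-Entropy bottleneck of Ghosh and Motani. We show that the theorem then fails, and that the correct threshold is $n/2$. Every uniformly smooth family of positive densities on $[0,1]$ can be altered on a set of arbitrarily small measure, and renormalized, so that for every $n$ it has a continuous sufficient statistic of topological dimension at most $\lfloor n/2\rfloor+1$. The new densities are positive and continuous, and a non-exponential family stays non-exponential. Conversely, a continuous sufficient statistic of dimension below $n/2$ forces an exponential family, with no differentiability assumption. The least possible dimension outside exponential families is therefore exactly $(n+1)/2$ for odd $n$, and is determined to within one for even $n$.

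## 1 Introduction and Motivation

This paper asks how small a lossless summary of $n$ independent observations can be when the model is not an exponential family.

The classical answer is that no reduction is possible. If smooth positive densities admit a regular sufficient statistic with $k<n$ real coordinates, they form an exponential family (Darmois 1935; Koopman 1936; Pitman 1936). How much of this conclusion is due to sufficiency, and how much to the regularity conditions, has been studied since Dynkin (1951). The results of that literature measure a statistic by counting coordinates.

**Towards an Intrinsic Size for Statistics:** Coordinates are a poor measure for a learned summary, which may occupy a thin subset of a wide layer. Mutual information with the sample does not help, since it is typically infinite for deterministic statistics (Cvitkovic and Koliander 2019). Ghosh and Motani (2023) propose the expected local dimension of a representation, which they call *ID-Entropy*. It is finite and invariant under homeomorphisms. Their bottleneck principle asks for the representation of least dimension among those that fit the target exactly.

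Taking the likelihood ratios as the target gives an intrinsic form of the classical problem:

> Can a non-exponential family of positive continuous densities have a continuous sufficient statistic of intrinsic dimension below $n$? If so, how far below?

We have not seen this form of the problem treated. We know of no earlier example with dimension below $n$, and no earlier lower bound that grows with $n$ for merely continuous densities.

**Bottlenecks and the Factor One Half:** The answer comes from a majority count. The log-likelihood is a sum of $n$ terms. We add a rapidly oscillating correction to the log-density, so that an observation lying on one of certain thin walls reduces the current approximation error.

If more than half of the observations lie on walls, they outweigh the rest. Otherwise at most $\lfloor n/2\rfloor$ of them do, and rounding the others moves the sample into a set of dimension at most $\lfloor n/2\rfloor$, which the statistic can record. One more dimension interpolates between the two cases. Iterating drives the error to zero.

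## 2 Contributions

1. **Reduction Outside Exponential Families:** We construct non-exponential families with continuous sufficient statistics of dimension at most $\lfloor n/2\rfloor+1$. One family serves every sample size, and it can be taken arbitrarily close in total variation to a given smooth family.
2. **An Intrinsic Threshold:** Dimension below $n/2$ forces an exponential family. A local version bounds the ID-Entropy.
3. **Value of the Bottleneck:** The bounds coincide for odd $n$, and the optimal rate is exactly $1/2$ per observation. For even $n$ they differ by one, and we do not close that gap.

## 3 ID-Entropy of a Sufficient Statistic

### 3.1 Assumptions and Definitions

Let $I=[0,1]$ and let $\Theta$ be any nonempty set. We assume throughout:

**(A1)** A family $\mathcal P=\{p_\theta\}_{\theta\in\Theta}$ consists of strictly positive continuous probability densities on $I$. The sample $X=(X_1,\dots,X_n)$ is i.i.d.

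**(A2)** A statistic is a continuous map $T$ from $I^n$ to a metric space.

Fix $\theta_0\in\Theta$ and put $\lambda_\theta=\log(p_\theta/p_{\theta_0})$.

**Definition 1 (Order).** The order of $\mathcal P$ on $J\subseteq I$ is the dimension, modulo constants, of the span of the functions $\lambda_\theta|_J$. Equivalently, it is the dimension of the span of the *increments* $(\lambda_\theta(s)-\lambda_\theta(s'))_{\theta}\in\mathbb R^\Theta$ with $s,s'\in J$. The family is *exponential* if its order on $I$ is finite. It is *nowhere exponential* if its order on every nondegenerate interval is infinite.

Order at most $m$ is equivalent to the usual form $p_\theta(s)=c(\theta)h(s)\exp\sum_{j\le m}w_j(\theta)u_j(s)$.

**Definition 2 (Sufficiency).** $T$ is sufficient if $T(x)=T(y)$ implies $\sum_i\lambda_\theta(x_i)=\sum_i\lambda_\theta(y_i)$ for all $\theta$.

This is the factorization criterion, required at every point. Exceptional null sets would make the problem empty, because a continuous real function on $\mathbb R^n$ can be injective off a null set (Denny 1964).

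**Definition 3 (Intrinsic Dimension and ID-Entropy).** Let $\dim$ denote covering dimension, and write $\dim T=\dim T(I^n)$. For $t\in T(I^n)$, let $d(t)$ be the least dimension of a neighborhood of $t$ in $T(I^n)$. The ID-Entropy of $T$ is
$$\hbar(T)=\mathbb E_{\theta_0}\big[d(T(X))\big].$$

The function $d$ is upper semicontinuous, hence measurable, and $\hbar(T)\le\dim T$. Ghosh and Motani define local dimension through local Euclidean coordinates. The range of a continuous statistic need not be a manifold, so we use covering dimension. The two agree on manifolds.

**Definition 4 (Bottleneck for Sufficiency).** $B_n(\mathcal P)$ is the infimum of $\hbar(T)$ over sufficient statistics for $n$ observations.

### 3.2 Properties of Dimension

We use the following classical facts about separable metric spaces (Hurewicz and Wallman 1941; Engelking 1978, Chapter 1).

- **P1** Dimension does not increase on passing to a subspace, and $\dim\mathbb R^k=k$.
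- **P2** A countable union of closed sets of dimension at most $k$ has dimension at most $k$.
- **P3** $\dim(M\times M')\le\dim M+\dim M'$ for nonempty $M,M'$.
- **P4** The limit of an inverse sequence of compact metric spaces of dimension at most $k$ is compact, metrizable and of dimension at most $k$.
- **P5** If $M$ is compact and $\dim M<r$, every continuous map $M\to\mathbb R^r$ is a uniform limit of continuous maps that omit $0$.
- **P6** A space of dimension at most $k$ embeds in $\mathbb R^{2k+1}$.

## 4 Perspectives on Sufficiency

Put $k_n=\lfloor n/2\rfloor+1$. The proofs are in the Appendix.

### 4.1 Sufficiency: Compression to One Half

**Theorem 1 (Compression).** *Suppose the functions $\log p_\theta$ are uniformly bounded in $C^3(I)$, and let $\beta>0$. There is a family $\mathcal Q=\{q_\theta\}_{\theta\in\Theta}$ of positive continuous densities with the following properties.*

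1. *For every $n\ge1$, $\mathcal Q$ has a sufficient statistic $T$ with $\dim T\le k_n$.*
2. *There is a closed set of measure at least $1-\beta$ on which each $q_\theta$ is proportional to $p_\theta$. Moreover, $\sup_\theta\|q_\theta-p_\theta\|_{L^1}\le\beta$.*
3. *If $\mathcal P$ is not exponential, neither is $\mathcal Q$. If $\mathcal P$ is nowhere exponential, so is $\mathcal Q$.*

**Remark 1.** The reduction is strict for every $n\ge3$. By P6, the statistic can be realized in $\mathbb R^{n+3}$. We do not claim that its range is a manifold or embeds in $\mathbb R^{k_n}$, so there is no conflict with the theorems that count coordinates.

### 4.2 Sufficiency: No Compression Below One Half

**Theorem 2 (Converse).** *Let $\mathcal P$ have order $m\le\infty$ on $I$, and let $T$ be sufficient for $n$ observations. Then*
$$\dim T\ge\tfrac12\min(n,m).$$
*If $\mathcal P$ is nowhere exponential, then $d(t)\ge n/2$ at every point $t$ of the range.*

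Dimensions are integers, and Section 6 gives a smooth nowhere exponential family. The two theorems therefore have the following consequences.

**Corollary 2.1 (Intrinsic Threshold).** *A sufficient statistic of dimension at most $k$, where $n>2k$, forces an exponential family of order at most $2k$. For every pair with $n<2k$, some non-exponential family has a sufficient statistic of dimension at most $k$.*

**Corollary 2.2 (Value of the Bottleneck).** *Every nowhere exponential family satisfies $B_n\ge\lceil n/2\rceil$. There is one such family with $B_n\le\lfloor n/2\rfloor+1$ for all $n$. For this family, $B_n=(n+1)/2$ for every odd $n$, and $B_n/n\to1/2$.*

### 4.3 Sufficiency: Connection to Smoothness

**Proposition 1.** *In Theorem 2, suppose also that every $\lambda_\theta$ is absolutely continuous. Then $\dim T\ge\min(n,m)$. If $\mathcal P$ is nowhere exponential, then $B_n(\mathcal P)=n$.*

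**Remark 2.** For a nowhere exponential family, the alteration in Theorem 1 thus lowers the bottleneck from $n$ to about $n/2$. The altered likelihood ratios cannot all be absolutely continuous.

## 5 Related Work

Dynkin (1951) and Barankin and Katz (1959) study the least dimension of a sufficient statistic by differential methods. Barndorff-Nielsen and Pedersen (1968) treat continuous statistics with values in $\mathbb R^k$, assuming continuous densities for $k=1$ and continuously differentiable ones for $k>1$. Hipp (1974) treats real-valued locally Lipschitz statistics. The closest counterexample we know is due to Denny (1969). He shows that a non-exponential family with Lipschitz densities can have a continuous minimal sufficient statistic that is not equivalent to the order statistics. By Proposition 1, a non-exponential family of positive Lipschitz densities never gives a drop in dimension. On the topological side, Banakh, Jabłońska and Jabłoński (2018) prove that the $n$-fold sum of a continuum affinely spanning $\mathbb R^n$ has nonempty interior. This concerns the image of the sum map, whereas we study the spaces through which that map factors.

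Our proofs borrow several ideas. The majority count and the geometric decay of errors come from Kolmogorov's (1957) superposition theorem. Its threshold of $2d+1$ terms for $d$-dimensional spaces, studied by Ostrand (1965) and Sternfeld (1985), parallels ours. Trading a skeleton against its dual is familiar from the theory of widths (Gromov 1988). Factoring through an inverse limit follows Mardešić (1960). The colored cover in Lemma 4 is a standard device of dimension theory. Our main new step is Lemma 1, which improves an additive approximation while keeping the dimension of the intermediate space fixed.

## 6 Example and Discussions

**The Cauchy Location Family:** Let $p_\theta(s)\propto 1/(1+(s-\theta)^2)$ for $s,\theta\in I$. The derivative of $\log p_\theta$ is rational with poles at $\theta\pm i$. These derivatives are therefore linearly independent on every interval, and the family is nowhere exponential.

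Proposition 1 gives $B_3=3$ and $B_{101}=101$. The altered family of Theorem 1 has $B_3=2$ and $B_{101}=51$.

**Data Processing Discussion:** For the altered family, choose $n$ log-likelihood ratios that are independent modulo constants. By the theorem of Banakh, Jabłońska and Jabłoński, the vector of their sample sums covers an open subset of $\mathbb R^n$. Yet it is a continuous function of a statistic of dimension at most $k_n$.

For $n\ge3$, the decoder therefore raises dimension, as a space-filling curve does. Ghosh and Motani state that ID-Entropy cannot increase under continuous processing. That principle would predict the answer $n$, but it does not hold in the present generality, and we do not use it.

## 7 Reflections

Measured intrinsically, exponential families are still the only ones whose sufficient statistics have bounded size, or even sublinear size. They are not the only ones that allow a reduction. Other families can save up to half of the dimensions, and no more.

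Two questions remain. We have not decided between $n/2$ and $n/2+1$ for even $n$. We also do not know whether the bound $2k$ on the order in Corollary 2.1 can be lowered to $k$.

# Appendix

## A Proof of Theorem 1

Cubes carry the maximum norm $|\cdot|$, and norms of functions are supremum norms. For a Banach space $E$ and a continuous $F:I\to E$, write
$$S_nF(x)=F(x_1)+\dots+F(x_n).$$

An **$(n,\epsilon)$-code** for $F$ is a triple $(P,T,\psi)$ such that:

- $P$ is a compact metric space with $\dim P\le k_n$;
- $T:I^n\to P$ and $\psi:P\to E$ are continuous;
- $\|S_nF-\psi\circ T\|\le\epsilon$.

### A.1 One Correction Step

**Lemma 1.** *Let $N\ge1$, $\tau=1/(2N)$ and $\epsilon,\eta>0$. Let $D\subset I$ be closed and nowhere dense. Suppose $F$ has an $(n,\epsilon)$-code $(P_n,T_n,\psi_n)$ for each $n\le N$. Then there is a continuous $f:I\to E$, with $f|_D=0$ and $\|f\|\le\tau\epsilon$, such that for each $n\le N$:*

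1. *$F+f$ has an $(n,(1-\tau/2)\epsilon)$-code $(P_n',T_n',\psi_n')$;*
2. *there is a continuous $\pi_n:P_n'\to P_n$ with $\pi_n\circ T_n'$ uniformly within $\eta$ of $T_n$.*

*Proof.* **Step 1: the correction.** Put $\kappa=\tau\epsilon/6$ and $g_n=S_nF-\psi_n\circ T_n$.

Cover the compact ranges of $g_1,\dots,g_N$ by finitely many open balls of radius $\kappa$, with centers $c_1,\dots,c_A$ of norm at most $\epsilon$. For each $n$, choose a Lipschitz partition of unity $(\phi_{n,\alpha})_{\alpha\le A}$ on $I^n$ such that
$$\phi_{n,\alpha}(z)>0\ \Longrightarrow\ \|g_n(z)-c_\alpha\|\le\kappa.\tag{1}$$
Choose $L$ with $\sum_\alpha|\phi_{n,\alpha}(z)-\phi_{n,\alpha}(z')|\le L|z-z'|$ for all $n\le N$.

Next choose $\delta>0$ such that $1/\delta$ is an integer, $L\delta<1$, and for all $n\le N$,
$$|x-z|\le\delta\ \Longrightarrow\ \|S_nF(x)-S_nF(z)\|\le\kappa\ \text{ and }\ \operatorname{dist}(T_n(x),T_n(z))\le\eta.\tag{2}$$

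In the interior of each cell $[l\delta,(l+1)\delta]$, choose disjoint nondegenerate closed intervals $J_{l,1},\dots,J_{l,A}$ that miss $D$. This is possible because $D$ is closed and nowhere dense. Put $J_\alpha=\bigcup_lJ_{l,\alpha}$. Using bump functions with disjoint supports that miss $D$, choose a continuous $f$ with
$$f=-\tau c_\alpha\text{ on }J_\alpha,\qquad f=0\text{ on }D,\qquad\|f\|\le\tau\epsilon.$$

Now fix $n\le N$ and drop that subscript, so that $k=k_n$ and $S=S_n$. Note that $k\le n$, $2k-n\ge1$ and $n\tau\le1/2$.

**Step 2: a rounding map.** Define $h_\alpha:I\to I$ on the $l$-th cell to equal $l\delta$ to the left of $J_{l,\alpha}$, to equal $(l+1)\delta$ to its right, and to be affine in between. Then $h_\alpha$ is continuous and $|h_\alpha(s)-s|\le\delta$.

For $x\in I^n$, define $H_x:I^n\to I^n$ by
$$H_x(z)_i=\sum_\alpha\phi_\alpha(z)h_\alpha(x_i).$$
Since
$$H_x(z)_i-H_x(z')_i=\sum_\alpha\big(\phi_\alpha(z)-\phi_\alpha(z')\big)\big(h_\alpha(x_i)-x_i\big),$$
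the map $H_x$ is a contraction with constant $L\delta<1$. Its fixed point $z=z(x)$ depends continuously on $x$ and satisfies $|z-x|\le\delta$.

**Step 3: the majority count.** Call an index $i$ *active* at $x$ if $x_i\in J_\alpha$ for some $\alpha$ with $\phi_\alpha(z(x))>0$.

Suppose first that at least $k$ indices are active. By (1), each active index satisfies $\|f(x_i)+\tau g(z)\|\le\tau\kappa$. Use this for $k$ active indices, and use $\|f\|\le\tau\epsilon$ for the other $n-k$. This gives
$$\|g(z)+Sf(x)\|\le(1-k\tau)\epsilon+k\tau\kappa+(n-k)\tau\epsilon\le(1-\tau)\epsilon+\kappa.\tag{3}$$

Otherwise, at least $n-k+1$ indices are inactive. Let $i$ be inactive, with $x_i$ in cell $l_i$. Whenever $\phi_\alpha(z)>0$, the value $h_\alpha(x_i)$ is an endpoint of that cell. Hence
$$z_i=\delta\Big(l_i+\sum_{\alpha\in A_i}\phi_\alpha(z)\Big)\tag{4}$$
for some $A_i\subseteq\{1,\dots,A\}$.

Fix a set of $n-k+1$ indices, together with data $(l_i,A_i)$ for each of them. The solutions $z\in I^n$ of the corresponding equations (4) form a compact set. Two solutions that agree in the other $k-1$ coordinates satisfy $|z-z'|\le L\delta|z-z'|$, so they are equal. The solution set therefore embeds in $I^{k-1}$.

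Let $Z$ be the union of these finitely many solution sets. It is compact, and $\dim Z\le k-1$ by P1 and P2. We have shown that
$$\text{for every }x,\text{ either (3) holds or }z(x)\in Z.\tag{5}$$

**Step 4: the new code.** Define the continuous function
$$\mu(x)=\min\Big\{1,\ \kappa^{-1}\big(\|g(z(x))+Sf(x)\|-(1-\tau)\epsilon-\kappa\big)_+\Big\}.$$
If $\mu(x)>0$, then $z(x)\in Z$ by (5). If $\mu(x)<1$, then $\|g(z)+Sf(x)\|\le(1-\tau)\epsilon+2\kappa$. Put
$$T'(x)=\big(T(z(x)),\ \mu(x),\ \mu(x)z(x)\big),\qquad P'=T'(I^n)\subseteq P\times I\times I^n.$$

The compact set $P'$ lies in the union of $P\times\{0\}\times\{0\}$ and the compact sets
$$\{(T(z),s,sz):z\in Z,\ 1/j\le s\le1\},\qquad j=1,2,\dots$$
The $j$-th of these is homeomorphic to $Z\times[1/j,1]$. Thus $\dim P'\le k$ by P1–P3.

On $P'$ define
$$\psi'(p,s,u)=\begin{cases}\psi(p)+s\,g(u/s),&s>0,\\ \psi(p),&s=0.\end{cases}$$
This map is continuous because $g$ is continuous and bounded. Since $\psi(T(z))=SF(z)-g(z)$,
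$$S(F+f)(x)-\psi'(T'(x))=\big[SF(x)-SF(z)\big]+(1-\mu)\big[g(z)+Sf(x)\big]+\mu\,Sf(x).$$
The first bracket has norm at most $\kappa$ by (2). Also $\|Sf\|\le\epsilon/2\le(1-\tau)\epsilon$. The whole expression therefore has norm at most
$$(1-\tau)\epsilon+3\kappa=(1-\tau/2)\epsilon.$$

Finally, let $\pi(p,s,u)=p$. Then $\pi(T'(x))=T(z(x))$, which is within $\eta$ of $T(x)$ by (2). ∎

### A.2 All Sample Sizes at Once

**Lemma 2.** *Let $F^\circ(s)=\sum_{j\ge1}u_j(s)w_j$, where each $u_j:I\to[-1,1]$ is continuous, $w_j\in E$, and $W=\sum_jj\|w_j\|<\infty$. Put $E_j=\operatorname{span}(w_1,\dots,w_j)$ and $E_0=\{0\}$. Let $D_1\subseteq D_2\subseteq\cdots$ be closed nowhere dense subsets of $I$. Then there is a continuous $F:I\to E$ such that:*

1. *$\|F-F^\circ\|\le4+4W$;*
2. *$F-F^\circ$ maps $D_j$ into $E_{j-1}$ for every $j$;*
3. *for every $n$, $S_nF$ is constant on the fibers of some continuous map from $I^n$ to a compact metric space of dimension at most $k_n$.*

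*Proof.* **The rounds.** Start with $F_0=0$. After round $j$ we will have a map $F_j:I\to E_j$, and an $(n,2^{-j})$-code for it for each $n\le2j$, with $\psi$ taking values in $E_j$. Round $j$ has three parts.

(a) Introduce exact codes for $F_{j-1}$ at the sizes $n=2j-1$ and $n=2j$. Take $T=S_nF_{j-1}$, let $P\subseteq E_{j-1}$ be its range, and let $\psi$ be the inclusion. Here $\dim P\le j-1\le k_n$.

(b) Add $u_jw_j$ to $F_{j-1}$. Each code with $n\le2j$ is a code for the new map, with error at most
$$\epsilon_j=2^{1-j}+2j\|w_j\|.$$

(c) Apply Lemma 1 in the space $E_j$, with $N=2j$ and $D=D_j$, until the error bound is at most $2^{-j}$. This takes at least one application. Call the resulting map $F_j$.

The norms of the corrections made in round $j$ sum to at most
$$\sum_{a\ge0}\tau(1-\tau/2)^a\epsilon_j=2\epsilon_j.$$
Since $\sum_j2\epsilon_j=4+4W$, the maps converge uniformly to a continuous $F$ that satisfies claim 1.

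Corrections from round $j$ onward vanish on $D_j$, and earlier corrections take values in $E_{j-1}$. This proves claim 2.

**The limit statistic.** We still have the tolerances $\eta$ to choose. Fix $n$, and list its successive codes as $(P^a,T^a,\psi^a)$ for $a\ge0$. Since $\epsilon_j\to0$, we have $\psi^aT^a\to S_nF$ uniformly. For $a\le b$, let $\pi^{a,b}:P^b\to P^a$ be the composite of the maps supplied by Lemma 1, with $\pi^{a,a}$ the identity.

When passing from code $b$ to code $b+1$, take $\eta$ so small that, for every $a\le b$:

- $\pi^{a,b+1}T^{b+1}$ and $\pi^{a,b}T^b$ are uniformly within $2^{-b}$;
- the same holds after composing both with $\psi^a$.

This is possible by uniform continuity of $\pi^{a,b}$ and $\psi^a\pi^{a,b}$. Each application of Lemma 1 involves finitely many sample sizes, so one $\eta$ serves them all.

The uniform limits $U^a=\lim_b\pi^{a,b}T^b$ now exist, and they satisfy
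$$\pi^{a,a+1}U^{a+1}=U^a,\qquad\|\psi^aU^a-\psi^aT^a\|\le2^{1-a}.$$
Thus $U=(U^a)_a$ maps $I^n$ continuously into the inverse limit of the $P^a$. That space has dimension at most $k_n$ by P4. Since $S_nF=\lim_a\psi^aU^a$, the map $S_nF$ is constant on the fibers of $U$. ∎

### A.3 Passing to Densities

*Proof of Theorem 1.* Let $E=\ell^\infty(\Theta)$ and $F^\circ(s)=(\log p_\theta(s))_\theta$.

The functions $\varphi\mapsto\log p_\theta((1+\cos\varphi)/2)$ are even, periodic and uniformly bounded in $C^3$. Their cosine coefficients are therefore $O(j^{-3})$, uniformly in $\theta$. This gives an expansion $F^\circ=\sum_ju_jw_j$ in shifted Chebyshev polynomials, with $W<\infty$.

If $\mathcal P$ has infinite order on a closed interval $J$, it has infinite order on a countable compact subset of $J$. Indeed, bisection gives a point all of whose neighborhoods in $J$ have infinite order. We can then choose linearly independent increments whose endpoints converge to that point.

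Choose one such subset for every closed interval with rational endpoints on which the order is infinite. Let $D_1$ be a closed nowhere dense set of measure at least $1-\beta'$, where $\beta'\le\beta$ is fixed below. Form $D_2,D_3,\dots$ by adding the chosen subsets one at a time. If there are none, let $D_j=D_1$.

Apply Lemma 2, and put
$$\tilde q_\theta(s)=\exp\big(F(s)(\theta)\big),\qquad q_\theta=\tilde q_\theta\Big/\int_I\tilde q_\theta.$$
These densities are positive and continuous.

*Claim 1.* Up to a constant depending on $\theta$ and $n$, the sample log-likelihood ratio of $\mathcal Q$ is $S_nF(x)(\theta)-S_nF(x)(\theta_0)$. The map supplied by Lemma 2 is therefore sufficient.

*Claim 2.* On $D_1$ we have $\tilde q_\theta=p_\theta$. Elsewhere, $|\tilde q_\theta-p_\theta|\le e^{4+4W}p_\theta$. Hence
$$\|q_\theta-p_\theta\|_{L^1}\le2\|\tilde q_\theta-p_\theta\|_{L^1}\le2e^{4+4W}\beta'\sup_\theta\|p_\theta\|.$$
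The constant $W$ does not depend on the sets $D_j$. A small enough $\beta'$ thus makes this bound at most $\beta$.

*Claim 3.* Let $\Pi v=v-v(\theta_0)\mathbf 1$. On $D_j$, corresponding increments of $\mathcal Q$ and $\mathcal P$ differ by elements of the finite-dimensional space $\Pi E_{j-1}$. So $\mathcal Q$ has infinite order on each chosen countable set. It therefore has infinite order on every closed rational interval on which $\mathcal P$ does. ∎

## B Proofs of Theorem 2 and Proposition 1

Write $\mathbb S^{r-1}$ for the Euclidean unit sphere in $\mathbb R^r$. Call a continuous curve in $\mathbb R^r$ *non-flat* if it lies in no affine hyperplane.

**Lemma 3.** *Let $Q$ be a cube, and let $R:Q\to M$ be a continuous surjection onto a metric space. Let $G:Q\to\mathbb R^r$ be continuous and constant on the fibers of $R$. Suppose there is a continuous $\sigma:\mathbb S^{r-1}\to Q$ such that $G\sigma$ omits $0$ and is not null-homotopic in $\mathbb R^r\setminus\{0\}$. Then $\dim M\ge r$.*

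*Proof.* By compactness, $R$ is a quotient map, so $G=\psi R$ with $\psi$ continuous. Suppose $\dim M<r$. By P5 there is a map $\psi'$ that omits $0$ and satisfies $\|\psi'-\psi\|<\min\|G\sigma\|$.

The straight-line homotopy joins $G\sigma$ to $\psi'R\sigma$ in $\mathbb R^r\setminus\{0\}$. The latter map is null-homotopic there, since $Q$ is contractible. This is a contradiction. ∎

**Lemma 4.** *Let $\gamma_1,\dots,\gamma_r:I\to\mathbb R^r$ be non-flat, and put $S(x)=\sum_i\gamma_i(x_i)$. There are continuous maps $x,y:\mathbb S^{r-1}\to I^r$ such that*
$$\xi\cdot\big(S(x(\xi))-S(y(\xi))\big)>0\qquad\text{for all }\xi.$$

*Proof.* By compactness, we may rescale so that $\max\xi\cdot\gamma_i-\min\xi\cdot\gamma_i\ge1$ for every $i$ and every unit vector $\xi$.

Take the barycentric subdivision of a triangulation of the sphere. Make it so fine that, whenever $\xi$ lies in the open star of a vertex $v$,
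$$\big|(\xi-v)\cdot(\gamma_i(s)-\gamma_i(s'))\big|\le\frac1{2r}\qquad\text{for all }i,s,s'.\tag{6}$$
Give a vertex color $i$ if it is the barycenter of an $(i-1)$-dimensional face. Distinct vertices of the same color have disjoint open stars. Let $b_v(\xi)$ be the barycentric coordinate of $\xi$ at $v$.

For a vertex $v$ of color $i$, let $s_v^+$ maximize and $s_v^-$ minimize $v\cdot\gamma_i$. Let $\rho_v:[0,1]\to I^2$ be a path that does the following:

- it runs along the diagonal from $(0,0)$ to $(s_v^+,s_v^+)$;
- it then moves only its second coordinate, reaching $(s_v^+,s_v^-)$ at time $1/r$;
- it stays there afterwards.

At every point $(s,s')$ of this path, $v\cdot(\gamma_i(s)-\gamma_i(s'))\ge0$. From time $1/r$ onward, this quantity is at least $1$.

On the open star of each vertex $v$ of color $i$, put $(x_i(\xi),y_i(\xi))=\rho_v(b_v(\xi))$. Off these stars, put $(x_i,y_i)=(0,0)$. This defines continuous maps.

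By (6), each of the $r$ terms $\xi\cdot(\gamma_i(x_i)-\gamma_i(y_i))$ is at least $-1/(2r)$. Some vertex has $b_v(\xi)\ge1/r$, and the term of its color is at least $1-1/(2r)$. The sum is therefore at least $1/2$. ∎

*Proof of Theorem 2.* Let $1\le r\le n$. Let $J_1,\dots,J_n$ be nondegenerate closed intervals on each of which the order is at least $r$. We first show that
$$\dim T(J_1\times\dots\times J_n)\ge r/2.\tag{7}$$

Choose a finite-dimensional subspace $V$ of $\operatorname{span}\{\lambda_\theta\}$ whose restriction to each $J_i$ has dimension at least $r$ modulo constants. For each $i$, some $r\times r$ determinant of increments over $J_i$ is a nonzero polynomial on $V^r$. Choose $\gamma\in V^r$ at which none of these finitely many polynomials vanishes.

Then each $\gamma_i=\gamma|_{J_i}$ is a non-flat curve in $\mathbb R^r$. Identify each $J_i$ affinely with $I$.

Fix the last $n-r$ observations in their intervals. Let $R:I^r\to M$ be the resulting restriction of $T$, regarded as a map onto its range. By sufficiency, $S(x)=\sum_{i\le r}\gamma_i(x_i)$ is constant on the fibers of $R$. Hence $G(x,y)=S(x)-S(y)$ is constant on the fibers of $R\times R$.

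Lemma 4 gives $\sigma=(x,y)$ with $\xi\cdot G(\sigma(\xi))>0$. So $G\sigma$ is homotopic in $\mathbb R^r\setminus\{0\}$ to the inclusion of the sphere, which is not null-homotopic. By Lemma 3 and P3,
$$r\le\dim(M\times M)\le2\dim M.$$
Together with P1, this proves (7).

For the first assertion of the theorem, take every $J_i=I$ and $r=\min(n,m)$. The case $m=0$ is trivial.

For the second, the preimage of any neighborhood of $t$ contains a box $J_1\times\dots\times J_n$. The order is infinite on each $J_i$, so (7) applies with $r=n$. ∎

*Proof of Proposition 1.* Keep the notation of the last proof. Each $\gamma_i$ is now absolutely continuous. Its derivatives at interior points of differentiability span $\mathbb R^r$, since otherwise $\xi\cdot\gamma_i$ would be constant for some $\xi\ne0$.

We can thus choose interior points $s_i$ such that $\gamma_1'(s_1),\dots,\gamma_r'(s_r)$ are linearly independent. The map $S$ is differentiable at $s=(s_1,\dots,s_r)$, with invertible derivative.

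On a small sphere around $s$, the map $S-S(s)$ is homotopic in $\mathbb R^r\setminus\{0\}$ to its linearization, so it is not null-homotopic. Lemma 3, applied to $R$ itself, gives $\dim M\ge r$.

Thus (7) holds with $r$ in place of $r/2$, and both lower bounds follow as before. The sample itself is sufficient and has ID-Entropy $n$. Hence $B_n(\mathcal P)=n$ when $\mathcal P$ is nowhere exponential. ∎
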